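# The Exact Minimax Variance of Cost-Aware Gaussian Front-Door Experiments with Pooled Assays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mareis and Drton (2026) optimize which units of a linear front-door study have their mediators and response measured. We determine how far this can be improved when specimens may also be pooled, assuming that an assay returns an exact weighted average at a constant cost. At every Gaussian law, we find the local asymptotic minimax variance over all estimators and all sequential designs, pooled or not and in any order. Two rounds with pools of bounded size come arbitrarily close to it. If one assay covers all mediators and the response costs at least as much, the bound has a closed form that does not involve the response cost. Individual mediator assays and four pools then attain it, with an unbounded gain over all unpooled designs. The mediator cost cannot be removed when both causal links are non-zero. If each mediator has its own assay, no algorithm approximates the minimax variance to a prescribed accuracy.

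**Keywords:** experimental design, front-door estimation, minimax lower bounds, specimen pooling, undecidability

## 1. Introduction

In a linear front-door model, the effect of a treatment $X_t$ on a response $X_r$ is a product $\xi=\beta_{rM}\beta_{Mt}$ of coefficients into and out of the mediators $X_M$. Mareis and Drton (2026) spend a measurement budget by sampling first $X_M$ and then $X_r$ with unit-specific probabilities. They optimize these probabilities for one class of weighted estimators, and they name other measurement orders and sequential updates as possible sources of further gains.

A laboratory has one more option. If mediators and response are concentrations, such as the protein and glucose levels in their applications, it can mix aliquots from several units and assay the mixture. The result is a weighted average, which obeys the same linear equations as a single unit. Each mixture may be chosen in the light of all earlier results. We ask for the smallest variance that a budget can buy with all of these freedoms.

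Grouping observations by a regressor is known to preserve much of the information on a slope (Prais and Aitchison, 1954). This idea underlies the pooling schemes of Ma et al. (2011) and Mitchell et al. (2014), and our constructions rest on it too. Malinovsky et al. (2012) compare pooling designs for variance components. These papers study particular families of pools. Optimality results for two-phase and partial measurement (Tao et al., 2020; Mareis, 2026) and lower bounds for sequential experiments (Armstrong, 2022; Li and Simchi-Levi, 2026) concern individual measurements. We know of no earlier exact bound for a front-door effect over sequentially chosen, overlapping pools. Such pools make the units dependent given the data, so information cannot be counted unit by unit.

**Contribution.** The following results hold at Gaussian laws, for constant costs and exact linear assays.

- **Theorem 6** gives the minimax variance over all designs and estimators as an optimization over tuples of subspaces. A two-round procedure approaches it.
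- **Theorem 7 and Corollary 8** treat the two cost stages of Mareis and Drton. The optimization reduces to five design variables, and it has a closed form when the response costs at least as much as the mediators. **Proposition 9** shows that designs without pooling, or without a second round, can be worse by an arbitrarily large factor under any estimator.
- **Theorem 11** shows that no such solution exists when mediators are assayed separately. The minimax variance is then uncomputable.

## 2. Front-Door Model with Pooled Assays

**Definition 1** (Mareis and Drton, 2026). The model $\mathcal M_1$ consists of the laws of $X=(X_C,X_t,X_M,X_r)\in\mathbb R^d$, with $X_C\in\mathbb R^{d_C}$ and $X_M\in\mathbb R^{d_M}$, such that $X_C=\varepsilon_C$ and
$$X_t=\beta_{tC}X_C+\varepsilon_t,\qquad X_M=\beta_{MC}X_C+\beta_{Mt}X_t+\varepsilon_M,\qquad X_r=\beta_{rC}X_C+\beta_{rM}X_M+\varepsilon_r .$$
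The error vector is centered, square-integrable and absolutely continuous. Its blocks $\varepsilon_C$, $\varepsilon_{t,r}$ and $\varepsilon_M$ are independent.

Let $\varepsilon_r^\perp$ be the least squares residual of $\varepsilon_r$ on $\varepsilon_t$. It is uncorrelated with $X_{C,t,M}$. Hence $\beta_{Mt}$ and $\beta_{rM}$ are coefficients in the regressions of $X_M$ on $X_{C,t}$ and of $X_r$ on $X_{C,t,M}$, and $\xi=\xi(\Omega)$ is a smooth function of $\Omega=\mathrm{Var}(X)$. These regressions are unrestricted, so $\mathcal M_1$ contains $\mathcal N(0,\Omega)$ for every $\Omega\succ0$. With $\Sigma=\mathrm{Var}(\varepsilon_M)$ and $\sigma^2=\mathrm{Var}(\varepsilon_r^\perp)$, put
$$G_1=\beta_{rM}\Sigma\beta_{rM}^\top/\mathrm{Var}(\varepsilon_t),\qquad G_2=\sigma^2\beta_{Mt}^\top\Sigma^{-1}\beta_{Mt}.$$
Full-data least squares has asymptotic variance $G_1+G_2$.

**Definition 2.** Partition $M\cup\{r\}$ into *panels* $J_1,\dots,J_k$ with costs $c_1,\dots,c_k>0$, and let $J_0=C\cup\{t\}$. A *design* sees the baselines $X_{J_0}^{(i)}$ of $n$ i.i.d. units and an independent random seed. It then performs an almost surely finite number of *assays*. Each assay selects a panel $j\ge1$ and a probability vector $w\in\mathbb R^n$, costs $c_j$, and returns
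$$\sum_{i=1}^n w_iX^{(i)}_{J_j}.$$
These choices and the decision to stop are measurable functions of the past. The *pool size* is the number of non-zero weights. The assays of a *round* are chosen together, before any of their results are seen.

We write $b>0$ for the assay budget per unit, which is $b_0-c_0$ in the notation of Mareis and Drton. Their *two-stage cost structure* is $J_1=M$, $J_2=\{r\}$, and their designs have pool size one.

### 2.1 Practical Workflow

A sum with signed weights can be read from two pools, one for each sign. Under the two-stage cost structure, this suggests the *four-pool design*. Let $n_1=\min\{n,\lfloor(nb-2c_1-2c_2)/c_1\rfloor\}$.

1. Assay the mediators of the first $n_1$ units individually. Also obtain the least squares estimator $\hat\beta_{Mt}$ of **all** $n$ units from two mediator pools. This is possible because it is linear in the mediators, with weights given by the baselines.
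2. Let $\hat\beta_{rM}$ be the least squares estimator of the first $n_1$ units. The product $\hat\xi_n=\hat\beta_{rM}\hat\beta_{Mt}$ is linear in the responses, with weights that are now known. Obtain it from two response pools.

**Lemma 3.** *At every law in $\mathcal M_1$, the four-pool estimator satisfies*
$$\sqrt n(\hat\xi_n-\xi)\rightsquigarrow\mathcal N\big(0,\;G_1+G_2\max(1,c_1/b)\big).$$

This design is elementary and needs no pilot estimate. The harder question is whether any sequence of mixtures does better.

## 3. Background on Minimax Estimation

Sequential pooling does not produce i.i.d. observations, so we use a criterion that does not presuppose an influence function. Matrix norms are Frobenius norms unless marked otherwise. Fix $\Omega_0\succ0$, let $U_{n,T}=\{\Omega\succ0:\|\Omega-\Omega_0\|\le T/\sqrt n\}$, and write $\mathrm E_\Omega$ for expectation under $\mathcal N(0,\Omega)$.

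A *procedure* is a sequence of designs and estimators. It is *feasible* if, for every $T$,
$$\limsup_n\sup_{\Omega\in U_{n,T}}\mathrm E_\Omega[\text{total assay cost}]/n\le b .$$
Its *risk* is
$$\mathcal R=\sup_{T,B}\ \liminf_n\ \sup_{\Omega\in U_{n,T}}\mathrm E_\Omega\big[\min\{B,\;n(\hat\xi_n-\xi(\Omega))^2\}\big].$$
For a regular, asymptotically normal estimator, $\mathcal R$ is the asymptotic variance.

**Problem 4.** Find $v^*$, the infimum of $\mathcal R$ over all feasible procedures.

For constant costs, every design and estimator admitted by Problem 5 of Mareis and Drton is feasible. As in their work, a procedure may be tuned to the nominal value $\Omega_0$.

## 4. Optimal Causal Effect Estimation

Appendix A outlines how the results depend on each other, and Appendix B contains the proofs.

### 4.1 Pooling Patterns and the Minimax Variance

Write $X=\Gamma x$, where at $\Omega_0$
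$$x=\big(\mathrm{Var}(\varepsilon_C)^{-1/2}\varepsilon_C,\ \mathrm{Var}(\varepsilon_t)^{-1/2}\varepsilon_t,\ \Sigma^{-1/2}\varepsilon_M,\ \varepsilon_r^\perp/\sigma\big)\sim\mathcal N(0,I_d).$$
Let $E_j\subseteq\mathbb R^d$ be spanned by the rows of $\Gamma$ in $J_j$. Let the symmetric matrix $F$ be the gradient of $W\mapsto\xi(\Gamma W\Gamma^\top)$ at $W=I$. Thus $x^\top Fx-\operatorname{tr}F$ is the influence function of full-data least squares.

**Definition 5.** A *pattern* of size $m$ is a tuple $A=(A_1,\dots,A_k)$ of subspaces of $\mathbb R^m$. Set $A_0=\mathbb R^m$, and let $Q_A$ be the orthogonal projection onto $\big(\sum_{j=0}^kA_j\otimes E_j\big)^\perp$. For symmetric $H\in\mathbb R^{d\times d}$, write $\mathbf H=I_m\otimes H$. The *cost*, *information* and *variance* of $A$ are
$$\kappa(A)=\frac1m\sum_{j=1}^kc_j\dim A_j,\qquad \Phi_A(H)=\|H\|^2-\frac1m\|Q_A\mathbf HQ_A\|^2,$$
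$$v(A)=2\sup_H\{2\langle F,H\rangle-\Phi_A(H)\}.$$

The subspace $A_j$ is the span of the weights used for panel $j$ on $m$ units, and $Q_A$ projects onto what remains unobserved. The form $\Phi_A$ treats a product of two coordinates as lost only when *both* are unobserved.

**Theorem 6.** *For every $\Omega_0\succ0$, all panels and costs, and every $b>0$,*
$$v^*=\inf\{v(A):\kappa(A)\le b\},\tag{1}$$
*where $A$ ranges over patterns of all sizes. For each $\delta>0$, some procedure with risk at most $v^*+\delta$ has two rounds, has pool sizes bounded in $n$, and never spends more than $nb$. Its estimator is $\sqrt n$-consistent and asymptotically normal at every law in $\mathcal M_1$ with finite fourth moments.*

A product of an observed and an unobserved coordinate can be summed over many groups of units in one assay, by using the observed factors as weights. The lower bound shows that no amount of adaptation recovers the remaining products.

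### 4.2 Optimal Two-Stage Design

Suppose $\beta_{Mt}\ne0$, and define unit vectors in $\mathbb R^{d_M+1}$ by
$$e=(0,1),\qquad a\propto(\Sigma^{-1/2}\beta_{Mt},\,0),\qquad y\propto(\Sigma^{1/2}\beta_{rM}^\top,\,\sigma).$$
For a symmetric matrix $H$ on this space, let $H_e=e^\top He$ and $H_y=y^\top Hy$. For $\lambda\in[0,1]$, set
$$\phi_1=\|H\|^2-H_e^2,\qquad \phi_2=2\|Hy\|^2-H_y^2,\qquad\phi_3=\|H\|^2,$$
$$\phi_4=(1-\lambda)\phi_3+\lambda(\phi_1+\phi_2)+\lambda(1-\lambda)(H_e-H_y)^2 .$$
The first three forms correspond to assaying the mediators, the response, or both, on one unit. The fourth corresponds to assaying them on two different mixtures of a pair of units.

**Theorem 7.** *Consider the two-stage cost structure. If $\beta_{Mt}=0$, then $v^*=G_1$. Otherwise,*
$$v^*=G_1+2G_2\Big/\sup_{w,\lambda}\ \min_{a^\top He=1}\ \sum_{l=1}^4w_l\phi_l(H),\tag{2}$$
*where the supremum is over $\lambda\in[0,1]$ and $w\in[0,\infty)^4$ with*
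$$w_1+w_2+w_3+2w_4\le1,\qquad c_1w_1+c_2w_2+(c_1+c_2)(w_3+w_4)\le b .$$

Compressing $H$ to the span of $a,e,y$ preserves the constraint and increases none of the $\phi_l$. The inner problem therefore involves at most $3\times3$ matrices, whatever the number of mediators.

**Corollary 8.** *Consider the two-stage cost structure.*

*(i) If $c_2\ge c_1$, the four-pool design is minimax and*
$$v^*=G_1+G_2\max(1,c_1/b).$$

*(ii) Let $\rho^2=\beta_{rM}\Sigma\beta_{rM}^\top/(\beta_{rM}\Sigma\beta_{rM}^\top+\sigma^2)$ and $G_3=\rho^2G_2+(1-\rho^2)(1-2\rho^2)\xi^2$. For every $c_2>0$,*
$$v^*\ge G_1+G_2+G_3\,(c_1/b-1)_+ ,$$
*with equality in the limit $c_2\downarrow0$. Moreover, $G_3>0$ exactly when $\beta_{Mt}\neq0$ and $\beta_{rM}\ne0$.*

The two stages thus behave very differently. Two response assays suffice for the full-data variance. When both links are non-zero, however, any procedure with $o(n)$ mediator assays has infinite risk, even if it measures every response.

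### 4.3 Comparison with Unpooled Designs

The variance minimized by Mareis and Drton (2026, Lemma 10) is $\mathrm E[g_1/\pi_1+g_2/(\pi_1\pi_2)]$, subject to $\mathrm E[c_1\pi_1+c_2\pi_1\pi_2]=b$. At a Gaussian law, their leverage $g_l$ is $G_l$ times a $\chi_1^2$ variable. By Cauchy–Schwarz, their variance is at least
$$\frac{2}{\pi b}\big(\sqrt{c_1G_1}+\sqrt{c_2G_2}\big)^2 .$$
Take $c_1=c_2$, $b=\epsilon c_1$ and $G_2=\epsilon G_1$ with $\epsilon<1$. This bound exceeds $2G_1/(\pi\epsilon)$, whereas $v^*=2G_1$. The improvement is therefore unbounded even for equal costs.

When the response is expensive, a better estimator cannot close the gap.

**Proposition 9.** *Consider a feasible procedure under the two-stage cost structure.*

*(i) If it has one round, then $\mathcal R\ge G_2c_2/b$.*

*(ii) If its response pools have size at most $s$ and $f=sb/c_2\le1$, then*
$$\mathcal R\ge\frac{G_2}{2f(1+\log(1/f))}.$$

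Fix $b=c_1$ and $G_2>0$, and let $c_2\to\infty$. Part (ii) with $s=1$ shows that every unpooled design has risk of order at least $c_2/\log c_2$, in any order and with any sequential updates. The four-pool design stays at $G_1+G_2$.

## 5. Computational Limits

Now let each mediator, and the response, be its own panel. Projections onto the weight spaces of an unpooled design commute, and even a small example benefits from projections that do not.

**Example 10.** Let $d_M=3$, $\Sigma=I+\mathbf 1\mathbf 1^\top$, $\beta_{Mt}=\mathbf 1$, $\beta_{rM}=0$ and $\sigma=1$. Each mediator costs $1$, the response costs $5$, and $b=3/2$. Then $v^*=15/16$. An optimal pattern assigns to the mediators three lines in $\mathbb R^2$ at angles of $60^\circ$. Every affordable pattern with commuting projections has variance at least $27/28$.

Normalized traces of products of projections are known in quantum information as synchronous correlations; see Dykema et al. (2019). The problem (1) can encode any linear optimization over them.

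**Theorem 11.** *Let every variable in $M\cup\{r\}$ be its own panel. No algorithm takes $d_M$ and rational $\Omega_0$, costs, budget and $\delta>0$, and returns a number within $\delta$ of $v^*$. This holds even for $\beta_{rM}=0$ and unit mediator costs.*

For bounded pattern size, (1) is semialgebraic and hence computable. Consequently, no computable function of the input bounds the size of a $\delta$-optimal pattern.

## 6. Conclusion

Theorem 6 gives the limit of what sampling, reordering, sequential updating and pooling achieve together at Gaussian laws. Under two-stage costs the limit is a small explicit program. With separately assayed mediators it cannot be computed in general.

Three restrictions remain. First, attaining the bound requires exact linear assays at constant cost, although the lower bounds also hold with independent assay noise of known law, which the seed can simulate. Second, optimality is proved at Gaussian laws. Lemma 3 holds throughout $\mathcal M_1$, but particular non-Gaussian errors may permit smaller variances. Third, we do not determine the exact constant for a prescribed pool size, including size one.

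## Appendix A. Structure of the Results

- The lower bound in Theorem 6 combines the van Trees inequality (Gill and Levit, 1995) with the missing information principle (Orchard and Woodbury, 1972). It uses Gaussian conditioning under adaptive queries, a standard device in query complexity (e.g., Simchowitz et al., 2018). The same tools give Proposition 9.
- Theorem 7 evaluates (1) through Jordan's decomposition of two subspaces (Halmos, 1969).
- Theorem 11 expands (1) for weakly correlated mediators and applies MIP\*=RE (Ji et al., 2020). The reduction to an optimization of traces follows the strategy of Goldbring and Hart (2020).

## Appendix B. Proofs

### B.1 Proof of Lemma 3: Variance of the Four-Pool Estimator

Let $\tilde\varepsilon_t$ be the sample residual of $\varepsilon_t$ on $X_C$ among all units. Let $\tilde\varepsilon_M$ be the sample residual of $\varepsilon_M$ on $X_{C,t}$ among the first $n_1$ units. Partialling out gives
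$$\hat\beta_{Mt}-\beta_{Mt}=\frac{\sum_{i\le n}\varepsilon_M\tilde\varepsilon_t}{\sum_{i\le n}\tilde\varepsilon_t^2},\qquad \hat\beta_{rM}-\beta_{rM}=\sum_{i\le n_1}\varepsilon_r^\perp\tilde\varepsilon_M^\top\Big(\sum_{i\le n_1}\tilde\varepsilon_M\tilde\varepsilon_M^\top\Big)^{-1}.$$
By independence, the coefficients of the two auxiliary regressions are $O_P(n^{-1/2})$. The sums of $\varepsilon_MX_C^\top$ and $\varepsilon_r^\perp X_{C,t}$ are $o_P(n)$. The tildes can therefore be dropped, and
$$\hat\xi_n-\xi=\frac1n\sum_{i\le n}\frac{\beta_{rM}\varepsilon_M\varepsilon_t}{\mathrm{Var}(\varepsilon_t)}+\frac1{n_1}\sum_{i\le n_1}\varepsilon_r^\perp\varepsilon_M^\top\Sigma^{-1}\beta_{Mt}+o_P(n^{-1/2}).\tag{3}$$
The summands have variances $G_1$ and $G_2$. They are uncorrelated because $\varepsilon_t\varepsilon_r^\perp$ is centered and independent of $\varepsilon_M$. Finally, $n/n_1\to\max(1,c_1/b)$. ∎

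### B.2 Proof of Theorem 6: The Minimax Variance

We need two auxiliary lemmas. Let $\mathcal F$ be the $\sigma$-field of everything the design has seen when it stops.

**Lemma 12.** *Let $\gamma\mapsto\Omega_\gamma$ be a smooth curve through $\Omega_0$, let $S_\gamma$ be the score of the $n$ complete units, and write $\xi_\gamma=\xi(\Omega_\gamma)$. Put $I_n(\gamma)=\mathrm{Var}_\gamma(\mathrm E_\gamma[S_\gamma\mid\mathcal F])$. Suppose that $\iota>0$ and*
$$\limsup_n\sup_{|\gamma|\le T/\sqrt n}I_n(\gamma)/n\le\iota\quad\text{for all }T.$$
*Then $\mathcal R\ge(\xi'_0)^2/\iota$.*

*Proof.* The segment $|\gamma|\le T/\sqrt n$ lies in $U_{n,T'}$ for some $T'$ and all large $n$. Clip $\hat\xi_n$ to the range of $\xi_\gamma$ on this segment. For a sufficiently large constant $B$, the scaled squared error of the clipped estimator is at most the truncated loss of the original one.

Take the prior density $\psi(\gamma)\propto\cos^2(\pi\sqrt n\gamma/(2T))$ on the segment. Its Fisher information is $\pi^2n/T^2$. Integration by parts gives
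$$\int\xi'_\gamma\,\psi\,d\gamma=\int\mathrm E_\gamma\big[(\hat\xi_n-\xi_\gamma)(S_\gamma+\psi'/\psi)\big]\psi\,d\gamma .$$
Since $\hat\xi_n$ is $\mathcal F$-measurable, we may replace $S_\gamma$ by $\mathrm E_\gamma[S_\gamma\mid\mathcal F]$, which is centered. Cauchy–Schwarz yields $\mathcal R\ge(\xi_0')^2/(\iota+\pi^2/T^2)$. Let $T\to\infty$. ∎

**Lemma 13.** *Let $\mathbf x\sim\mathcal N(0,\Psi^{-1})$ be observed through sequentially chosen linear maps, up to a finite stopping time. Let $Q$ project orthogonally onto the intersection of their kernels. Given the observations and the seed, $\mathbf x$ is Gaussian with covariance the pseudoinverse $(Q\Psi Q)^+$.*

*Proof.* Conditioning a Gaussian on a fixed linear map restricts its density to a translate of the kernel, on which its precision is the restriction of $\Psi$. Given the past, the next map is fixed. The claim therefore holds after each number of steps, by induction. The event of stopping at a given step is determined by the observations so far, so it also holds at the stopping time. ∎

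**Step 1: Convexity.** Let $\bar v$ be the right side of (1). A direct sum of patterns has the size-weighted average of their pairs $(\Phi,\kappa)$, and $0\le\Phi_A\le\|\cdot\|^2$. The closure $\mathcal K$ of the set of these pairs is therefore compact and convex. It contains the pair of the full pattern, with $\Phi=\|\cdot\|^2$, and that of the empty pattern, with $\kappa=0$. Let $\mathcal K_b$ consist of the forms occurring in $\mathcal K$ with cost at most $b$.

Given $\Phi\in\mathcal K_b$ and $\eta\in(0,1)$, put weight $1-\eta$ on $\Phi$, a small weight on the full pattern, and the rest on the empty pattern. Approximating this mixture gives a pattern with
$$\kappa(A)<b,\qquad \Phi_A\ge(1-\eta)\Phi,\qquad\Phi_A\text{ positive definite}.\tag{4}$$
Hence $\bar v$ is finite, equals the corresponding infimum over $\mathcal K_b$, and is approached by patterns as in (4).

Let $\Lambda(H)=\max_{\Phi\in\mathcal K_b}\Phi(H)$. The function $2\langle F,H\rangle-\Phi(H)$ is concave in $H$ and affine in $\Phi$. The minimax theorem, followed by optimization over the scale of $H$, gives
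$$\bar v=2\sup_H\{2\langle F,H\rangle-\Lambda(H)\}=\sup_{H\neq0}\frac{2\langle F,H\rangle^2}{\Lambda(H)}.\tag{5}$$
Mixing with the empty pattern also shows that
$$\Phi(H)\le\max(1,\kappa/b)\,\Lambda(H)\quad\text{for all }(\Phi,\kappa)\in\mathcal K.\tag{6}$$

**Step 2: Lower bound.** Fix a feasible procedure and $H\ne0$. Let $x^{(i)}=\Gamma^{-1}X^{(i)}$ have law $\mathcal N(0,(I-\gamma H)^{-1})$, so that $\xi_0'=\langle F,H\rangle$. Stack the units into $\mathbf x\in\mathbb R^n\otimes\mathbb R^d$. The score $S_\gamma$ is $\frac12\mathbf x^\top\mathbf H\mathbf x$ minus its mean, and its variance is $\frac n2(\|H\|^2+O(\gamma))$.

Let $A_j$ be the span of all weight vectors used on panel $j$. This defines a random pattern $A$ of size $n$, and $n\kappa(A)$ is at most the cost incurred. By Lemma 13, $\mathbf x$ given $\mathcal F$ is $\mathcal N(\mu,V)$ for some $\mu$, where
$$V=(Q_A(I-\gamma\mathbf H)Q_A)^+=Q_A+O(\gamma)$$
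in operator norm, uniformly in $n$ and $A$. Therefore
$$\mathrm{Var}_\gamma(S_\gamma\mid\mathcal F)=\tfrac12\operatorname{tr}(\mathbf HV\mathbf HV)+\mu^\top\mathbf HV\mathbf H\mu\ \ge\ \tfrac12\|Q_A\mathbf HQ_A\|^2-O(n|\gamma|).$$
The law of total variance gives
$$I_n(\gamma)\le\tfrac n2\big(\mathrm E_\gamma[\Phi_A(H)]+O(|\gamma|)\big).$$
By convexity, the mean of $(\Phi_A,\kappa(A))$ lies in $\mathcal K$. Feasibility and (6) allow us to apply Lemma 12 with $\iota=\Lambda(H)/2$. Since $H$ was arbitrary, (5) gives $\mathcal R\ge\bar v$.

**Step 3: The design.** Choose $A$ as in (4), of size $m$, with $v(A)\le\bar v+\delta$. Write $Q=Q_A$ and $P=I-Q$. Divide the units into batches of $N$ groups of $m$ units, discarding any remainder. Let $\mathbf x_g\in\mathbb R^{md}$ stack the vectors $\Gamma^{-1}X$ of group $g$.

In each batch, assay every panel once with equal weights. Any signed sum over the batch then needs only one further assay, because $w+u\mathbf 1$ is proportional to a probability vector for large $u$.

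- *Round one.* Along with the equal-weight assays, assay panel $j$ in each group along a basis of $A_j$. This reveals every $P\mathbf x_g$.
- *Round two.* For each coordinate $l\le md$, position $i\le m$ and panel $j$, assay $\sum_g(P\mathbf x_g)_l\,X_{J_j}^{(g,i)}$.

The cost per unit is at most $\kappa(A)+(m^2d+1)\sum_jc_j/(Nm)$. Fix $N$ so that this is at most $b$. No pool has more than $Nm$ units.

**Step 4: The estimator.** Let $Z=\sum_g\mathbf x_g\mathbf x_g^\top$ within a batch. Round two and the baselines reveal $PZ$, and hence $Z-QZQ=PZ+ZP-PZP$. We can thus compute the symmetric matrix $Y$ defined by
$$\langle Y,H\rangle=\frac{\langle Z-QZQ,\mathbf H\rangle}{Nm}=\frac1{Nm}\sum_g\mathbf x_g^\top(\mathbf H-Q\mathbf HQ)\mathbf x_g .$$
Write $\Phi_A(H)=\langle H,\mathcal JH\rangle$ with $\mathcal J$ self-adjoint and invertible. Under any centered law with $\mathrm{Var}(x)=W$, we have $\mathrm E[\mathbf x_g\mathbf x_g^\top]=I_m\otimes W$, and so $\mathrm EY=\mathcal JW$.

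Let $\bar Y$ be the average over the i.i.d. batches. Then $\hat\Omega=\Gamma(\mathcal J^{-1}\bar Y)\Gamma^\top$ is unbiased for $\Omega$. Set $\hat\xi_n=\xi(\hat\Omega)$, or $0$ if $\hat\Omega\not\succ0$. With finite fourth moments, the central limit theorem and the delta method give asymptotic normality.

At $\mathcal N(0,\Omega_0)$, the identity $\|\mathbf H-Q\mathbf HQ\|^2=m\Phi_A(H)$ gives $\mathrm{Var}\langle Y,H\rangle=2\Phi_A(H)/(Nm)$. The asymptotic variance is therefore
$$2\Phi_A(\mathcal J^{-1}F)=2\langle F,\mathcal J^{-1}F\rangle=v(A).$$
By Lindeberg's theorem, the same limit law holds along every Gaussian sequence $\Omega_n\to\Omega_0$. Hence $\mathcal R=v(A)\le\bar v+\delta$. ∎

### B.3 Proof of Theorem 7 and Corollary 8: Two-Stage Costs

**Reduction to the $(M,r)$ block.** By (3) with $n_1=n$, the matrix $F$ has a $(t,M)$ part of squared norm $G_1/2$. Its only other part is the $(M,r)\times(M,r)$ block
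$$F'=\tfrac12\sqrt{G_2}\,(ae^\top+ea^\top).$$
The projection $Q_A$ vanishes on the baseline coordinates. Entries of $H$ outside this block therefore enter $\Phi_A$ only through $\|H\|^2$, and they contribute $G_1$ to $v(A)$. This settles the case $\beta_{Mt}=0$, including the corollary. Otherwise, optimizing over scale gives
$$v(A)=G_1+2G_2\big/\min\{\Phi_A(H):a^\top He=1\},$$
with $H$ supported on the block. There the observed space is $A_1\otimes e^\perp+A_2\otimes y$.

**Jordan's decomposition.** The space $\mathbb R^m$ is an orthogonal sum of lines and planes that are invariant under the projections onto $A_1$ and $A_2$. Each plane has an orthonormal basis $f_1,f_2$ such that it meets $A_1$ in the span of $f_1$ and $A_2$ in the span of $\cos\vartheta\,f_1+\sin\vartheta\,f_2$. The quantity $m\Phi_A(H)$ is additive over these pieces.

A line contributes $\phi_1$, $\phi_2$, $\phi_3$ or $0$, according to whether it lies in $A_1$ only, in $A_2$ only, in both, or in neither. On a plane, the observed space is the orthogonal sum of $f_1\otimes e^\perp$ and the span of
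$$\zeta=\sqrt{1-\lambda}\,f_1\otimes e+\sqrt\lambda\,f_2\otimes y .$$
Since $\langle y,e\rangle>0$, the parameter $\lambda$ runs through $[0,1]$ as $\vartheta$ runs through $[0,\pi/2]$.

Let $Q_1$ project onto the complement of $f_1\otimes e^\perp$, so that $Q=Q_1-\zeta\zeta^\top$. The plane contributes
$$\phi_1+2\|Q_1\mathbf H\zeta\|^2-(\zeta^\top\mathbf H\zeta)^2=\phi_1+2(1-\lambda)H_e^2+2\lambda\|Hy\|^2-\big((1-\lambda)H_e+\lambda H_y\big)^2,\tag{7}$$
which equals $\phi_4$. This is concave in $\lambda$, so giving all planes their average $\lambda$ does not decrease $\Phi_A$.

Let $w_l$ be the number of pieces of type $l$ divided by $m$. The two constraints in the theorem count dimension and cost. Every rational feasible $w$ arises from a pattern, and any other is approached from below by rational ones. This proves (2).

**Part (i).** Take $H=ae^\top+ea^\top$, for which $H_e=0$ and $\|Hy\|\le1$. Then $\phi_1=\phi_3=2$ and $\phi_2\le2$, while (7) gives $\phi_4\le4$. If $c_2\ge c_1$, then
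$$\sum_lw_l\phi_l\le2(w_1+w_2+w_3+2w_4)\le2\min(1,b/c_1),$$
which is the lower bound. The four-pool estimator is a smooth function of sample second moments. Its limit in Lemma 3 thus also holds along Gaussian sequences $\Omega_n\to\Omega_0$, so it attains the bound.

**Part (ii).** Enlarging $A_2$ to $\mathbb R^m$ cannot decrease $\Phi_A$. With $\Pi=I-yy^\top$ and $p=\dim A_1/m\le\min(1,b/c_1)$, the enlarged pattern has
$$\Phi(H)=\|H\|^2-(1-p)\|\Pi H\Pi\|^2,\qquad v=G_1+G_2+2\|\Pi F'\Pi\|^2(1/p-1).$$
This pattern is itself affordable when $c_1p+c_2\le b$. It remains to identify the coefficient of $1/p-1$.

Put $\theta=\langle a,y\rangle$. We have $\langle e,y\rangle^2=1-\rho^2$ and $G_2\theta^2=(1-\rho^2)\xi^2$. Hence
$$2\|\Pi F'\Pi\|^2=G_2\big(\|\Pi a\|^2\|\Pi e\|^2+\langle\Pi a,\Pi e\rangle^2\big)=G_2\big(\rho^2(1-\theta^2)+(1-\rho^2)\theta^2\big)=G_3 .$$
Since $\theta^2\le\rho^2<1$, this is positive exactly when $G_2>0$ and $\rho\ne0$. ∎

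### B.4 Proof of Proposition 9: Restricted Designs

We may assume $G_2>0$. Put $z_i=\langle a,x^{(i)}_{M,r}\rangle$, which depends only on $x_M^{(i)}$. Keep the law of $x_{C,t,M}$ fixed and let $x_r^{(i)}=\gamma z_i+\nu_i$, with independent standard normal $\nu_i$. Along this curve, $\xi_0'=\sqrt{G_2}$ and $S_\gamma=\langle z,\nu\rangle$.

Revealing all mediators can only increase $I_n(\gamma)$. The response assays are then linear queries of $\nu$. Let $P_2$ project onto the span of their weights. By Lemma 13, the conditional variance of $S_\gamma$ is $\|z\|^2-\|P_2z\|^2$. Thus
$$I_n(\gamma)\le\mathrm E_\gamma\|P_2z\|^2 .$$

(i) With one round, $P_2$ is independent of $z$. The right side is then $\mathrm E_\gamma[\operatorname{rank}P_2]\le n(b/c_2+o(1))$.

(ii) Let $D$ be the set of units that enter some response pool, so that $\mathrm E_\gamma|D|\le n(f+o(1))$. For $u\ge0$,
$$\|P_2z\|^2\le\sum_{i\in D}z_i^2\le u|D|+\sum_{i=1}^n(z_i^2-u)_+ ,$$
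and $\mathrm E(z_i^2-u)_+\le2\exp(-u/2)$. Take $u=2\log(1/f)$.

In both cases, Lemma 12 completes the proof. ∎

### B.5 Proof of Example 10 and Theorem 11: Separate Mediator Assays

Let $\beta_{rM}=0$ and $\sigma=1$, and write $\tau=\operatorname{tr}/m$. For $j\in M\cup\{r\}$, let $R_j$ project onto $A_j^\perp$. Put $R=\sum_{j\in M}R_j\otimes e_je_j^\top$, where the $e_j$ are the standard basis of $\mathbb R^{d_M}$. By Lemma 13, the stacked mediator errors have conditional covariance
$$V=(R(I\otimes\Sigma^{-1})R)^+ .$$

The projection $Q_A$ is now block diagonal. Its mediator block is $(I\otimes\Sigma^{-1/2})V(I\otimes\Sigma^{-1/2})$ and its response block is $R_r$. Hence $\Phi_A$ separates over the blocks of $H$, and $F$ is supported on $H_{Mr}$ and its transpose. Substituting $H_{Mr}=\Sigma^{1/2}h/2$ gives
$$v(A)=\sup_h\{2\beta_{Mt}^\top h-\mathcal I(h)\},\qquad\mathcal I(h)=h^\top\Sigma h-\tau\big((I\otimes h)^\top V(I\otimes h)R_r\big).\tag{8}$$

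*Proof of Example 10.* Here $\Sigma^{-1}=I-\frac14\mathbf 1\mathbf 1^\top$. With $Z=R_1+R_2+R_3$ and $\chi(u)=u/(1-u/4)$, it follows that $(I\otimes\mathbf 1)^\top V(I\otimes\mathbf 1)=\chi(Z)\preceq12I$. Let $p_r=1-\tau(R_r)$. Then
$$\mathcal I(\mathbf 1)\le12-\tau(\chi(Z))+12p_r,\qquad \tau(Z)\ge\tfrac32+5p_r,\qquad v(A)\ge9/\mathcal I(\mathbf 1),$$
where the second inequality is the budget.

The tangent bound $\chi(u)\ge\frac{12}5+\frac{64}{25}(u-\frac32)$ gives $v(A)\ge15/16$. For the three lines and $A_r=\{0\}$, we have $Z=\frac32I$. Cyclic symmetry lets us restrict (8) to multiples of $\mathbf 1$, so equality holds.

For commuting projections, $Z$ has integer eigenvalues. On these, $\chi(u)\ge\frac83+\frac83(u-\frac32)$, which gives $v(A)\ge27/28$. ∎

For the theorem, let $K$ be a rational symmetric $d_M\times d_M$ matrix with zero diagonal and $\sum_{j,l}|K_{jl}|\le1$. For rational $q\in(0,1)^{d_M}$, define
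$$g(K,q)=\sup\Big\{\sum_{j,l}K_{jl}\tau(R_jR_l):\tau(R_j)=q_j\text{ for all }j\Big\},$$
where the $R_j$ are real orthogonal projections of any common finite size.

**Lemma 14.** *Let $p=\mathbf 1-q$, $p_*=\min_jp_j$ and $0<\epsilon\le p_*/14$. Take $\Sigma=(I+\epsilon K)^{-1}$, $\beta_{Mt}=p$, $b=\sum_jp_j$, unit mediator costs, and response cost $b/\epsilon^2$. Then*
$$\big|v^*-b-\epsilon\big(\mathbf 1^\top K\mathbf 1-g(K,q)\big)\big|\le31d_M\epsilon^2/p_* .$$

*Proof.* Consider an affordable pattern and put $p_j'=1-\tau(R_j)$. Then $\sum_jp'_j\le b$ and $\tau(I-R_r)\le\epsilon^2$. By Neumann series, $\Sigma$ and $V$ are within $2\epsilon^2$ of $I-\epsilon K$ and $R-\epsilon R(I\otimes K)R$ in operator norm, and $V\preceq2I$. With $N_{jl}=K_{jl}(1-\tau(R_jR_l))$, we obtain
$$\Big|\mathcal I(h)-\sum_jp_j'h_j^2+\epsilon\,h^\top Nh\Big|\le6\epsilon^2\|h\|^2.\tag{9}$$

For the lower bound, let $\Delta=p-p'$ and $h=\mathbf 1+\Delta$. Then $\|h\|^2\le4d_M$ and
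$$2p^\top h-\sum_jp_j'h_j^2\ge b+\|\Delta\|^2,\qquad h^\top Nh\ge\mathbf 1^\top N\mathbf 1-3\|\Delta\| .$$
After taking a direct sum of copies, each $R_j$ can be enlarged or shrunk to have normalized trace $q_j$. This changes each $\tau(R_jR_l)$ by at most $2\|\Delta\|$, so $\mathbf 1^\top N\mathbf 1\ge\mathbf 1^\top K\mathbf 1-g-2\|\Delta\|$. Since $\|\Delta\|^2-5\epsilon\|\Delta\|\ge-7\epsilon^2$, equations (8) and (9) give
$$v(A)\ge b+\epsilon(\mathbf 1^\top K\mathbf 1-g)-(24d_M+7)\epsilon^2 .$$

For the upper bound, take $p'=p$ and $A_r=\{0\}$, and write $h=\mathbf 1+u$. By (9), the objective in (8) is at most
$$b+\epsilon\mathbf 1^\top N\mathbf 1+12d_M\epsilon^2+2\epsilon\|u\|-(p_*-\epsilon-12\epsilon^2)\|u\|^2 .$$
The last coefficient is at least $p_*/2$, so the last two terms sum to at most $2\epsilon^2/p_*$. Optimize over the $R_j$ and apply Theorem 6. ∎

*Proof of Theorem 11.* In Lemma 14, take $\epsilon$ rational, all other coefficients zero, and $\varepsilon_C,\varepsilon_t,\varepsilon_r$ independent standard normal. Then $\Omega_0$ is rational. An algorithm for $v^*$ would therefore approximate $g(K,q)$ to any accuracy. We show that this would decide the halting problem.

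A *game* consists of a finite question set, $\ell\ge2$ answers, a rational distribution $\mu$ on pairs of questions, and a predicate $D$ with values in $\{0,1\}$. For projections $R_i^x$ indexed by questions $x$ and answers $i$, put
$$\mathrm{pay}(R)=\sum_{x,x',i,j}\mu(x,x')D(x,x',i,j)\,\tau(R_i^xR_j^{x'}),\qquad \mathrm{pen}(R)=\sum_x\sum_{i\ne j}\tau(R_i^xR_j^x).$$
A *strategy* is a finite-dimensional family with $\sum_iR_i^x=I$ for every $x$. The *value* $\omega$ is the supremum of $\mathrm{pay}$ over strategies. Real matrices suffice, since identifying $\mathbb C^m$ with $\mathbb R^{2m}$ preserves these traces.

We use MIP\*=RE (Ji et al., 2020) in the form given by Bowen et al. (2025, Theorem 1.1):

> There is a computable map from Turing machines to games such that $\omega=1$ if the machine halts and $\omega\le1/2$ otherwise.

Let $q$ range over the finite set of arrays whose entries $q_i^x$ are positive multiples of $1/(10\ell)$, with $\sum_iq_i^x=1$ for every $x$. Define
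$$\omega'=\max_q\ \sup\{\mathrm{pay}(R)-40\ell^4\,\mathrm{pen}(R):\tau(R_i^x)=q_i^x\},$$
where the $R^x_i$ are arbitrary real orthogonal projections. The diagonal terms are fixed by $q$, so each supremum is a known affine function of some $g(K,q)$. Thus $\omega'$ could be approximated. It remains to prove that
$$0.9\,\omega\le\omega'\le\omega+0.1,\tag{10}$$
because the two cases then give $\omega'\ge0.9$ and $\omega'\le0.6$.

For the first inequality, take a strategy with normalized traces $r_i^x$. Since $\sum_i(\lfloor9\ell r_i^x\rfloor+1)\le10\ell$, some admissible $q$ satisfies $q\ge0.9\,r$. Form a direct sum, in proportions $9:1$, with a diagonal strategy whose normalized traces are $10q-9r$. The result has traces $q$, zero penalty, and at least $0.9$ times the original payoff.

For the second inequality, fix projections with traces $q$ and a question $x$. Write $R_i^x=U_iU_i^\top$, where $U_i$ has orthonormal columns. The matrix $U=[U_1\cdots U_\ell]$ is square, and $\|U^\top U-I\|^2\le m\,\mathrm{pen}(R)$. Let $O=[O_1\cdots O_\ell]$ be an orthogonal polar factor of $U$. Comparing singular values gives $\|U-O\|\le\|U^\top U-I\|$, and so
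$$\|R_i^x-O_iO_i^\top\|\le2\sqrt{m\,\mathrm{pen}(R)} .$$
Doing this for every $x$ produces a strategy, and it changes each $\tau(R_i^xR_j^{x'})$ by at most $4\sqrt{\mathrm{pen}(R)}$. Therefore
$$\mathrm{pay}-40\ell^4\,\mathrm{pen}\le\omega+4\ell^2\sqrt{\mathrm{pen}}-40\ell^4\,\mathrm{pen}\le\omega+0.1 .$$
This proves (10) and the theorem. ∎
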